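\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\wh}{\widehat}
\newcommand{\Se}{\Sigma_{\varepsilon}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dil}{\mathsf{dil}}
\newcommand{\diag}{\mathsf{diag}}
\newcommand{\sgn}{\mathsf{sgn}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{\textbf{Why can weak latent factors be statistically inferred?\\ A short proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
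This article gives a short proof of the main theorem of Fan, Yan and Zheng (2024), a row-wise
first-order expansion of principal component analysis (PCA) in a weak factor model with
cross-sectionally dependent noise. We solve the singular vector equation of the observed data as a
geometric series in the noise with one independent row removed. The linear terms of the series
concentrate by independence, and the estimated singular values act only through small matrices on
the right, which are harmless for row norms. No leave-one-out singular vectors are constructed, one
lemma covers both factors and loadings, and the only outside inputs are Weyl's inequality and
textbook sub-Gaussian bounds. The argument proves the theorem in full, for any aspect ratio and
condition number. It also removes the logarithm from the signal-to-noise assumption and from the
bound for a single row.
\end{abstract}

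\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Factor models describe a panel of $N$ units over $T$ periods through a few latent time series, and
PCA is the usual way to estimate them. The classical inferential theory \citep{Bai2003} lets the
signal-to-noise ratio (SNR) grow like $\sqrt N$. At the other end, PCA is inconsistent when the SNR
stays bounded \citep{Onatski2012}. Polynomial rates between the two are treated by
\citet{BaiNg2023} and \citet{ChoiYuan2024}.

\citet{FYZ2024} reached an SNR that is a power of $\log N$ when $N\asymp T$. Their main theorem
writes each row of the estimated singular vectors as the truth, plus a term linear in the noise,
plus a small remainder. It allows cross-sectional correlation and any ratio $N/T$, and it does not
involve the condition number of the loadings. Their confidence regions and tests all rest on it.
Its proof follows the leave-one-out scheme: for every row and every column of the underlying noise
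one builds an auxiliary data matrix, takes its singular value decomposition (SVD), and compares the
auxiliary singular vectors with the actual ones.

This paper shows that the auxiliary decompositions are unnecessary. After symmetrization, the
estimated singular vectors $\wh Y$, the true ones $Y$ and the noise $\cW$ satisfy
\[
\wh Y=YK+\cW\wh YD,
\]
where $K$ and $D$ are bounded $2r\times2r$ matrices and $r$ is the number of factors. The
difficulty is to bound $z^\top\wh Y$, where $z$ is one of the independent rows from which the noise
is made. Write $\cW=\cW_0+gz^\top+zg^\top$, with $g$ deterministic and $\cW_0$ independent of $z$,
and iterate the equation in $\cW_0$ only:
\begin{equation}\label{eq:idea}
\wh Y=\sum_{j\ge0}\cW_0^{\,j}\bigl[YK+(gz^\top+zg^\top)\wh YD\bigr]D^j .
\end{equation}
Multiply on the left by $z^\top$. The vectors $z^\top\cW_0^{\,j}Y$ are small by independence. The
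matrices $K$ and $D$ do depend on $z$, but they stand on the right, where their norms are all that
matters. What is left involves only $z^\top\wh Y$ and $g^\top\wh Y$, and a single self-bounding step
disposes of it. The complete proof takes about three pages and gives somewhat more than the
original.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:main} states the theorem, a sharper form
of it, and a consequence for inference. Section~\ref{sec:compare} compares the proof with earlier
ones and records what it borrows. Sections~\ref{sec:related} and~\ref{sec:conclusion} cover further
literature and open questions. The proofs are in the appendices.

\section{Model, assumptions, and notation}\label{sec:model}

\subsection{Model setup}

We work in the setting of \citet{FYZ2024}. The observed $N\times T$ panel is
\[
X=BF^\top+E,
\]
with deterministic loadings $B\in\mathbb R^{N\times r}$, latent factors
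$F=(f_1,\dots,f_T)^\top\in\mathbb R^{T\times r}$ and noise $E$. Put $n:=\max(N,T)\ge2$.

\subsection{Basic assumptions}

Throughout, $K_0$ is a fixed constant.

\begin{assumption}\label{as:B}
$B^\top B=\Sigma^2$, where $\Sigma=\diag(\sigma_1,\dots,\sigma_r)$ and
$\sigma_1\ge\dots\ge\sigma_r>0$. For every $t$, $\mathbb Ef_t=0$ and $\mathbb Ef_tf_t^\top=I_r$.
\end{assumption}

\begin{assumption}\label{as:E}
$E=\Se^{1/2}Z$, where $\Se^{1/2}$ is the symmetric square root of a positive definite $N\times N$
matrix $\Se$. The variables $Z_{i,t}$ are independent, with mean zero, variance one and
$\|Z_{i,t}\|_{\psi_2}\le K_0$.
\end{assumption}

\begin{assumption}\label{as:F}
The vectors $f_1,\dots,f_T$ are independent, $\|f_t\|_{\psi_2}\le K_0$, and $F$ is independent
of $E$.
\end{assumption}

\subsection{Notation}

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that depends at most on $K_0$; the constants
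in the theorems are of the same kind. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector
and the spectral norm of a matrix. For a matrix $A$ with rows $A_{k,\cdot}$, we set
$\|A\|_{2,\infty}:=\max_k\|A_{k,\cdot}\|$ and $\|A\|_1:=\max_k\|A_{k,\cdot}\|_1$. If $A$ is
symmetric, then $\|A\|\le\|A\|_1$. The sub-Gaussian norm $\|\cdot\|_{\psi_2}$ is as in
\citet{Vershynin2018}. For a square matrix $H$ with SVD $U_H\Sigma_HV_H^\top$, let
$\sgn(H):=U_HV_H^\top$. Then $\sgn(H)^\top H$ is symmetric and positive semidefinite. Finally,
\[
\dil(A):=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}
\]
is the symmetric dilation of $A$, which has the same spectral norm as $A$.

\section{Main results}\label{sec:main}

Let $\wh U\wh\Sigma\wh V^\top$ be the rank-$r$ truncated SVD of $T^{-1/2}X$. The PCA estimators are
$\wh F:=\sqrt T\,\wh V$ and $\wh B:=\wh U\wh\Sigma$. Let $U\Lambda V^\top$ be the SVD of
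$T^{-1/2}BF^\top$, chosen as a function of $F$, with $\Lambda=\diag(\lambda_1,\dots,\lambda_r)$ in
decreasing order. With $R_U:=\sgn(\wh U^\top U)$ and $R_V:=\sgn(\wh V^\top V)$, define the
remainders $\Psi_U$ and $\Psi_V$ by
\[
\wh UR_U-U=T^{-1/2}EV\Lambda^{-1}+\Psi_U,\qquad
\wh VR_V-V=T^{-1/2}E^\top U\Lambda^{-1}+\Psi_V .
\]

\subsection{A first-order characterization of the singular vectors}

The SNR is measured by
\[
\theta:=\frac{\sigma_r}{\|\Se^{1/2}\|},\qquad
\vartheta_k:=\frac{\sigma_r}{\|(\Se^{1/2})_{k,\cdot}\|_1},\qquad
\vartheta:=\frac{\sigma_r}{\|\Se^{1/2}\|_1}.
\]
Our goal is the following result, which is Theorem~1 of \citet{FYZ2024}.

\begin{theorem}[Fan, Yan and Zheng]\label{thm:FYZ}
Let Assumptions \ref{as:B}--\ref{as:F} hold, and let $T\ge C_0(r+\log n)$ and $n\ge C_0r\log n$,
where $C_0$ is a large enough constant. With probability at least $1-O(n^{-2})$, the following hold.

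(i) If $\vartheta\ge C_0\sqrt{(n/T)\log n}$, then for all $k\le N$,
\[
\|(\Psi_U)_{k,\cdot}\|\lesssim\frac{\sqrt{nr}\,\log^{3/2}n}{\vartheta_k\vartheta T}
+\Bigl(\frac n{\theta^2T}+\frac{\sqrt r\log n}{\theta\sqrt T}\Bigr)\|U_{k,\cdot}\|
+\frac{n\log n}{\vartheta_k\vartheta T}\|U\|_{2,\infty}.
\]

(ii) If $\theta\ge C_0\sqrt{(n/T)\log n}$, then for all $l\le T$,
\[
\|(\Psi_V)_{l,\cdot}\|\lesssim\frac{\sqrt{nr}\,\log^{3/2}n}{\theta^2T}
+\Bigl(\frac n{\theta^2T}+\frac1{\theta\sqrt T}\Bigr)\sqrt r\log n\,\|V_{l,\cdot}\|.
\]
\end{theorem}

We obtain it by a union bound from a statement about one row. That statement is easiest to read in
terms of the noise-to-signal ratios
\[
\rho:=\frac1\theta\sqrt{\frac nT},\qquad
\omega_k:=\frac1{\vartheta_k}\sqrt{\frac nT},\qquad
\omega:=\frac1\vartheta\sqrt{\frac nT}.
\]

\begin{theorem}\label{thm:row}
Let Assumptions \ref{as:B}--\ref{as:F} hold, and let $c_0>0$ be a small enough constant. Condition
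on any $F$ whose $r$-th singular value is at least $\sqrt T/2$. Fix $k\le N$, $l\le T$ and $p\ge1$,
and put $\delta_p:=\sqrt{(r+p)/n}$. Each of the following has conditional probability at least
$1-e^{-p}-e^{-n}$.

(i) If $\omega\le c_0$, then
\[
\sigma_r^{-1}\|(\Psi_U\Lambda)_{k,\cdot}\|\lesssim
\omega_k\omega\,(\delta_p+\|U\|_{2,\infty})+(\rho^2+\rho\delta_p)\|U_{k,\cdot}\|.
\]

(ii) If $\rho\le c_0$, then
\[
\sigma_r^{-1}\|(\Psi_V\Lambda)_{l,\cdot}\|\lesssim
\rho^2\delta_p+(\rho^2+\rho\delta_p)\|V_{l,\cdot}\|.
\]
\end{theorem}

Theorem~\ref{thm:FYZ} follows on taking $p=3\log n$, with room to spare. The SNR need only exceed a
constant multiple of $\sqrt{n/T}$, and the condition $n\ge C_0r\log n$ is not used. The factor
$\sqrt r\log^{3/2}n$ improves to $\sqrt{r+\log n}$, and the coefficient of $\|U\|_{2,\infty}$ loses
its logarithm.

\subsection{Implication: a distributional characterization}

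For inference on one row, $p$ can be held fixed. In the benchmark regime below, \citet{FYZ2024} ask
for $\sigma_r\gg\log^{3/2}N$. Theorem~\ref{thm:row} shows that any diverging SNR is enough.

\begin{corollary}\label{cor:clt}
Let Assumptions \ref{as:B}--\ref{as:F} hold with $r$ fixed and $N\asymp T\to\infty$. Suppose that
$\|\Se^{1/2}\|_1$, $\|\Se^{-1}\|$ and $\sqrt N\|B\Sigma^{-1}\|_{2,\infty}$ stay bounded. If
$\sigma_r\to\infty$, then for any deterministic indices $k$ and $l$, each of
\[
\sqrt{T/(\Se)_{k,k}}\;(\wh BR_V-U\Lambda)_{k,\cdot}
\qquad\text{and}\qquad
(\wh FR_V-\sqrt T\,V)_{l,\cdot}\,\Lambda\,(U^\top\Se U)^{-1/2}
\]
converges in distribution to $\mathcal N(0,I_r)$.
\end{corollary}

Here $U\Lambda$ and $\sqrt T\,V$ are the true loadings and factors in the normalization used by PCA,
since $(U\Lambda)(\sqrt T\,V)^\top=BF^\top$.

\section{Comparison with previous work}\label{sec:compare}

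We know of no proof of Theorem~\ref{thm:FYZ} at full strength other than the original. Three lines
of work are close to our argument.

\begin{itemize}
\item \citet{FYZ2024} use leave-one-out singular vectors, following \citet{AFWZ2020},
\citet{CCFM2021}, \citet{YCF2024} and \citet{YanWainwright2024}. In this scheme each auxiliary
estimator needs a spectral gap, an alignment with the truth, and a $\sin\Theta$ comparison with the
actual estimator. We keep their idea of deleting a row of $Z$ rather than of $E$, and of returning
to $E$ through the $\ell_1$ norms of the rows of $\Se^{1/2}$. But we never decompose the modified
matrix, so those three tasks do not arise. Our Lemma~\ref{lem:det} corresponds to their Lemmas 4
and~5. Like them, and like \citet{YanWainwright2024}, we avoid the condition number by bounding the
alignment error with the singular values attached.

\item \citet{EBW2018} and \citet{CTP2019} expand eigenvectors as a series in powers of the full
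noise matrix. This is the classical solution of a Sylvester equation
\citep[Section~VII.2]{Bhatia1997}, and \eqref{eq:idea} is a series of the same kind. With the full
noise, the work moves to bounding rows of its high powers. For independent entries this is done by
counting paths, as in \citet{EKYY2013}. In \eqref{eq:idea}, the powers are bounded by their spectral
norms alone.

\item \citet{ALP2022} are the closest in technique. For noise with independent rows, they expand a
spectral projector in a series and then compare each matrix power with a version in which one row
and column are removed. We remove the row before expanding, so there are no powers to compare.
\end{itemize}

Thus both ingredients, the series and the deleted row, are known. The simplification comes from the
order in which they are used. Table~\ref{tab:compare} summarizes its effect. The only
$\sin\Theta$-type estimate that remains is the bound on $J$ in Lemma~\ref{lem:det}, which is proved
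there in one line.

\begin{table}[h]
\centering
\caption{Two proofs of Theorem~\ref{thm:FYZ}}\label{tab:compare}
\smallskip
\begin{tabular}{l|c|c}
\hline
 & \citet{FYZ2024} & This paper\\
\hline
Supporting lemmas & 6 & 3\\
Auxiliary SVDs & $N+T$ & 0\\
Appeals to Wedin's theorem & 3 & 0\\
Self-bounding steps & 5 & 1\\
Parts (i) and (ii) & separate arguments & one lemma, used twice\\
Truncation of the noise entries & yes & no\\
Estimates taken from other research papers & yes & no\\
Order of the required SNR & $\sqrt{(n/T)\log n}$ & $\sqrt{n/T}$\\
\hline
\end{tabular}
\end{table}

\section{Other related works}\label{sec:related}

Row-wise bounds can also be derived from isotropic local laws. \citet{Wang2024} does so for Gaussian
noise, and \citet{LWW2026} for independent entries with unequal variances. \citet{LTWX2026} use
local laws for noise of the form $\Se^{1/2}Z$ to study PCA with too many factors, when $N\asymp T$
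and the SNR grows polynomially. These methods reach finer questions than ours, at the cost of a much
deeper input. \citet{ZhongLing2026} obtain first-order expansions of singular vectors from a
Riemannian Newton step, with remainders in Frobenius norm. For serially dependent noise, see
\citet{ChoiYuan2024} and \citet{LyuYuan2025}; the latter give row-wise bounds under correlation in
both directions.

\section{Conclusions and discussions}\label{sec:conclusion}

The row-wise expansion of PCA under weak factors follows from one series identity and one
self-bounding inequality. The key step, Lemma~\ref{lem:key}, uses independence only between rows, so
it also tolerates some serial correlation (Remark~\ref{rem:serial}). We leave two questions open.
Can an equally short argument replace the $\ell_1$ norms in part~(i) by Euclidean and spectral
norms? And can it give bounds that are uniform over the rows when the noise has only a few moments?

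\appendix

\section{Proof of Theorems \ref{thm:FYZ} and \ref{thm:row}: First-order approximations}

Besides Weyl's inequality for singular values, we use four facts from \citet{Vershynin2018}.
\begin{enumerate}
\item[(F1)] $(\mathbb E|\xi|^s)^{1/s}\lesssim\sqrt s\,\|\xi\|_{\psi_2}$ for $s\ge1$
(Proposition~2.5.2).
\item[(F2)] $\|\sum_i\xi_i\|_{\psi_2}^2\lesssim\sum_i\|\xi_i\|_{\psi_2}^2$ for independent centered
$\xi_i$ (Proposition~2.6.1).
\item[(F3)] The unit sphere of $\mathbb R^d$ has a $1/4$-net of at most $9^d$ points
(Corollary~4.2.13).
\item[(F4)] Let a $T\times r$ matrix have independent, centered, isotropic rows of sub-Gaussian norm
at most $K_0$. For $t\ge0$, its $r$-th singular value is at least $\sqrt T-CK_0^2(\sqrt r+t)$ with
probability at least $1-2e^{-t^2}$ (Theorem~4.6.1).
\end{enumerate}

\subsection{Some useful lemmas}

The implicit constants in this subsection are absolute. The first lemma is the usual net bound,
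stated for moments.

\begin{lemma}\label{lem:net}
Let $G$ be a random $d_1\times d_2$ matrix with $\|x^\top Gy\|_{\psi_2}\le\tau$ for all unit vectors
$x,y$. Then $(\mathbb E\|G\|^p)^{1/p}\lesssim\tau\sqrt{d_1+d_2+p}$ for all $p\ge1$.
\end{lemma}

\begin{proof}
Let $x$ and $y$ range over the nets of (F3). Then $\|G\|\le\max|x^\top Gy|+\|G\|/2$. With
$s=d_1+d_2+p$, (F1) gives
$(\mathbb E\|G\|^s)^{1/s}\lesssim9^{(d_1+d_2)/s}\tau\sqrt s\le9\tau\sqrt s$. Since $p\le s$, the
claim follows.
\end{proof}

The next two lemmas concern a general signal-plus-noise matrix. Let $M=U\Lambda V^\top$ be the SVD
of a deterministic $N\times T$ matrix of rank $r$ with $\lambda_r\ge1$. Let
$\wh U\wh\Sigma\wh V^\top$ be the rank-$r$ truncated SVD of $M+W$, and define $R_U,R_V$ as before.
Set
\begin{gather*}
Y:=\diag(U,V),\qquad\wh Y:=\diag(\wh UR_U,\wh VR_V),\qquad H:=\wh Y^\top Y,\\
L:=\dil(\Lambda),\qquad\wh L:=\dil(R_U^\top\wh\Sigma R_V),\qquad\cW:=\dil(W).
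\end{gather*}
The block-diagonal matrices $Y$ and $\wh Y$ have orthonormal columns, and $\|L^{-1}\|\le1$. By the
choice of $R_U$ and $R_V$, the matrix $H$ is symmetric with $0\preceq H\preceq I$. The matrix
$\cX:=\dil(M+W)=YLY^\top+\cW$ satisfies $\cX\wh Y=\wh Y\wh L$, that is,
\begin{equation}\label{eq:eig}
\wh Y\wh L=YLH+\cW\wh Y.
\end{equation}

\begin{lemma}\label{lem:det}
Suppose that $\|W\|\le\beta\le1/4$, and put $\eta:=\beta^2+\|U^\top WV\|\le2\beta$. Then
$D:=\wh L^{-1}$ exists and $\|D\|\le2$. With $K:=LHD$, we have
\begin{equation}\label{eq:fix}
\wh Y=YK+\cW\wh YD
\end{equation}
and
\begin{equation}\label{eq:small}
\|\wh L-L\|+\|DL-I\|+\|(K-I)L\|\lesssim\eta.
\end{equation}
In particular, $\|K\|+\|DL\|\lesssim1$ and $\|KDL-I\|\lesssim\beta$.
\end{lemma}

\begin{proof}
By Weyl's inequality, the $r$-th singular value of $M+W$ is at least $3/4$ and the next is at most
$\beta$. Hence $\|D\|\le2$ and $\|(I-\wh Y\wh Y^\top)\cX\|\le\beta$. Multiplying \eqref{eq:eig} by
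$D$ gives \eqref{eq:fix}.

Let $J:=(I-\wh Y\wh Y^\top)Y=Y-\wh YH$. Since $YL=(\cX-\cW)Y$, we have $\|J\|\le\|JL\|\le2\beta$.
Since $J^\top J=I-H^2$, we have $I-H=(I+H)^{-1}J^\top J$. Therefore
\[
\|I-H\|\le\|(I-H)L\|\le4\beta^2,\qquad\|\wh Y-Y\|\le\|I-H\|+\|J\|\le3\beta .
\]
Multiplying \eqref{eq:eig} by $\wh Y^\top$ gives $\wh L-LH=(H-I)LH+\wh Y^\top\cW\wh Y$. The last
term is within $6\beta^2$ of $Y^\top\cW Y=\dil(U^\top WV)$. Thus $\|\wh L-LH\|\le10\eta$. As
$\|L(I-H)\|=\|(I-H)L\|$, also $\|\wh L-L\|\le14\eta$. The identities $DL-I=D(L-\wh L)$ and
$(K-I)L=(LH-\wh L)DL$ now give \eqref{eq:small}. The last assertions follow because
$\|K-I\|\le\|(K-I)L\|$.
\end{proof}

The third lemma carries the main idea.

\begin{lemma}\label{lem:key}
Let $W=A\,\Xi$, where $A$ is a deterministic symmetric $N\times N$ matrix, the $N\times T$ matrix
$\Xi$ has independent rows, and $\|x^\top\Xi y\|_{\psi_2}\le\nu$ for all unit vectors $x,y$. Put
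\[
\beta:=\|A\|,\qquad\alpha_k:=\|A_{k,\cdot}\|_1,\qquad\alpha:=\|A\|_1\ge\beta,
\]
and suppose that $\alpha\le c$ for a small enough absolute constant $c\le1/4$. Let $S$ be a set of
row indices such that $A_{k,m}=0$ whenever $k\in S$ and $m\notin S$, and put
$u:=\max_{k\in S}\|U_{k,\cdot}\|$. Fix $p\ge1$, and write
\[
\delta:=\nu\sqrt{r+p},\qquad\cE:=\{\|\Xi\|\le1\},\qquad
\tn{G}:=\bigl(\mathbb E[\|G\|^p\mathbf 1_{\cE}]\bigr)^{1/p}.
\]
Then, for every $k\in S$,
\[
\tn{\bigl((\wh UR_U-U)\Lambda-WV\bigr)_{k,\cdot}}
\lesssim\alpha_k\alpha\,(\delta+u)+(\beta^2+\beta\delta)\|U_{k,\cdot}\|.
\]
\end{lemma}

\begin{proof}
For $m\in S$, define $z_m:=(0,\Xi_{m,\cdot})^\top$ and $g_m:=(A_{m,\cdot},0)^\top$ in
$\mathbb R^{N+T}$. Let $\cW_m:=\dil(A\,\Xi^{(m)})$, where $\Xi^{(m)}$ is $\Xi$ with its $m$-th row
set to zero. Then $\cW_m$ is independent of $z_m$, and
\begin{equation}\label{eq:split}
\cW=\cW_m+g_mz_m^\top+z_mg_m^\top\quad(m\in S),\qquad
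\cW_{k,\cdot}=\sum_{m\in S}A_{k,m}z_m^\top\quad(k\in S).
\end{equation}
On $\cE$ we have $\|z_m\|\le1$ and $\|g_m\|,\|\cW\|,\|\cW_m\|\le\beta$, so Lemma~\ref{lem:det}
applies there. We will bound
\[
q:=\max_{m\in S}\tn{z_m^\top(\wh Y-YK)},
\]
which is finite by \eqref{eq:fix}. Note that $\tn{\cdot}$ obeys the triangle inequality.

\medskip
\textit{Step 1 -- Concentration.}
The event $\cE$ is contained in $\{\|\cW_m\|\le\beta\}$, which is determined by $\Xi^{(m)}$. On this
larger event, condition on $\Xi^{(m)}$ and apply Lemma~\ref{lem:net} to the $1\times2r$ matrix
$z_m^\top\cW_m^{\,j}Y$, with $\tau=\beta^j\nu$. Apply it also to $U^\top A\,\Xi V$, with
$\tau=\beta\nu$. This gives
\begin{equation}\label{eq:conc}
\tn{z_m^\top\cW_m^{\,j}Y}\lesssim\beta^j\delta\quad(j\ge0),\qquad
\tn{\eta}\lesssim\beta^2+\beta\delta .
\end{equation}

\textit{Step 2 -- The series.}
Work on $\cE$. By \eqref{eq:fix} and \eqref{eq:split},
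\[
\wh Y=\bigl[YK+(g_mz_m^\top+z_mg_m^\top)\wh YD\bigr]+\cW_m\wh YD .
\]
Since $\|\cW_m\|\|D\|\le1/2$, we may substitute this identity into its own last term indefinitely.
Multiplying the resulting series by $z_m^\top$ gives
\[
z_m^\top(\wh Y-YK)=\sum_{j\ge1}(z_m^\top\cW_m^{\,j}Y)KD^j
+\sum_{j\ge0}\Bigl[(z_m^\top\cW_m^{\,j}g_m)\,z_m^\top\wh Y
+(z_m^\top\cW_m^{\,j}z_m)\,g_m^\top\wh Y\Bigr]D^{j+1}.
\]
The two scalars in the second sum are at most $\beta^{j+1}$ and $\beta^j$ in absolute value. For the
first sum, use \eqref{eq:conc} and $\|KD^j\|\lesssim2^j$. As $2\beta\le1/2$, we obtain
\begin{equation}\label{eq:series}
\tn{z_m^\top(\wh Y-YK)}\lesssim\beta\delta+\beta\,\tn{z_m^\top\wh Y}+\tn{g_m^\top\wh Y}.
\end{equation}

\textit{Step 3 -- Self-bounding.}
By \eqref{eq:conc} with $j=0$, we have $\tn{z_m^\top\wh Y}\lesssim\delta+q$ for $m\in S$. Then
\eqref{eq:fix} and \eqref{eq:split} give $\tn{\wh Y_{k,\cdot}}\lesssim u+\alpha(\delta+q)$ for
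$k\in S$. Since $g_m^\top\wh Y=\sum_{k\in S}A_{m,k}\wh Y_{k,\cdot}$, it follows that
$\tn{g_m^\top\wh Y}\lesssim\alpha(\delta+u+q)$. So \eqref{eq:series} yields
$q\le C\alpha(\delta+u+q)$, where $C$ is absolute and does not depend on $c$. Taking $c\le1/(2C)$,
we conclude that
\[
q\lesssim\alpha(\delta+u).
\]

\textit{Step 4 -- The remainder.}
The first $N$ rows of $(\wh Y-Y)L-\cW Y$ form the matrix
$\bigl(0,\ (\wh UR_U-U)\Lambda-WV\bigr)$. By \eqref{eq:fix},
\[
(\wh Y-Y)L-\cW Y=Y(K-I)L+\cW(\wh Y-YK)DL+\cW Y(KDL-I).
\]
Take the $k$-th row, and use Lemma~\ref{lem:det}, \eqref{eq:split} and \eqref{eq:conc}. In
$\tn{\cdot}$, the three terms are at most constant multiples of
$(\beta^2+\beta\delta)\|U_{k,\cdot}\|$, $\alpha_kq$ and $\alpha_k\beta\delta$, respectively. Step~3
and $\beta\le\alpha$ finish the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:row}}

Conditioning on $F$ fixes $U$, $\Lambda$ and $V$, and does not change the law of $Z=\Se^{-1/2}E$.
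The hypothesis on $F$ gives $\lambda_r\ge\sigma_r/2$. By (F2), $\|x^\top Zy\|_{\psi_2}\lesssim1$ for
all unit vectors $x,y$. Lemma~\ref{lem:net} for the $n$-th moment and Markov's inequality then give
a constant $C_Z\ge1$ with
\[
\mathbb P(\|Z\|>C_Z\sqrt n)\le e^{-n}.
\]
Rescale the data as $(2/\sigma_r)T^{-1/2}X=M+W$, where $M:=(2/\sigma_r)U\Lambda V^\top$ and
$W:=(2/\sigma_r)T^{-1/2}E$. The singular vectors are unchanged, and the $r$-th singular value of $M$
is at least one. The matrix bounded in Lemma~\ref{lem:key} becomes $(2/\sigma_r)\Psi_U\Lambda$. For
the transposed data it becomes $(2/\sigma_r)\Psi_V\Lambda$.

For (i), apply Lemma~\ref{lem:key} to $M+W$ with
\[
A=\frac{2C_Z}{\sigma_r}\sqrt{\frac nT}\,\Se^{1/2},\qquad\Xi=\frac Z{C_Z\sqrt n},\qquad
S=\{1,\dots,N\}.
\]
Here $(\beta,\alpha_k,\alpha)=2C_Z(\rho,\omega_k,\omega)$ and $u=\|U\|_{2,\infty}$.

For (ii), apply it to $M^\top+W^\top$ with
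\[
A=2C_Z\rho\,I_T,\qquad\Xi=\frac{Z^\top\Se^{1/2}}{C_Z\sqrt n\,\|\Se^{1/2}\|},\qquad S=\{l\}.
\]
The rows of $\Xi$ are independent because the columns of $Z$ are. Here
$\beta=\alpha_l=\alpha=2C_Z\rho$ and $u=\|V_{l,\cdot}\|$.

In both cases $\alpha\le c$ if $c_0=c/(2C_Z)$. Also $\nu\lesssim n^{-1/2}$, so that
$\delta\lesssim\delta_p$, and $\mathbb P(\cE^c)\le e^{-n}$. By Markov's inequality, any random
vector $G$ satisfies $\|G\|\le e\,\tn G$ with probability at least $1-e^{-p}-\mathbb P(\cE^c)$. The
two bounds follow. \qed

\begin{remark}\label{rem:serial}
Part~(i) remains true for serially correlated noise $E=\Se^{1/2}Z\Gamma^{1/2}$, where $\Gamma$ is a
deterministic positive definite matrix with $\|\Gamma\|\le1$. One takes
$\Xi=Z\Gamma^{1/2}/(C_Z\sqrt n)$, whose rows are still independent, and changes nothing else.
\end{remark}

\subsection{Proof of Theorem \ref{thm:FYZ}}

By (F4) with $t=\sqrt{2\log n}$ and the condition $T\ge C_0(r+\log n)$, the hypothesis on $F$ in
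Theorem~\ref{thm:row} holds with probability at least $1-2n^{-2}$. For large $C_0$, the SNR
conditions in (i) and (ii) imply $\omega\le c_0$ and $\rho\le c_0$, respectively. Apply
Theorem~\ref{thm:row} with $p=3\log n$ to each of the at most $2n$ rows. The total probability of
failure is at most $2n^{-2}+2n(n^{-3}+e^{-n})=O(n^{-2})$.

Since $\lambda_r\ge\sigma_r/2$, we have
$\|(\Psi_U)_{k,\cdot}\|\le2\sigma_r^{-1}\|(\Psi_U\Lambda)_{k,\cdot}\|$, and likewise for $\Psi_V$.
Now substitute
\[
\omega_k\omega=\frac n{\vartheta_k\vartheta T},\qquad\rho^2=\frac n{\theta^2T},\qquad
\delta_p\lesssim\sqrt{\frac{r\log n}n},\qquad
\rho\delta_p\lesssim\frac{\sqrt{r\log n}}{\theta\sqrt T}.
\]
Each term in Theorem~\ref{thm:row} is then at most a constant times the corresponding term in
Theorem~\ref{thm:FYZ}. \qed

\section{Proof of Corollary \ref{cor:clt}}

By (F4), the hypothesis on $F$ in Theorem~\ref{thm:row} holds with probability tending to one. When
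it does, $UU^\top=B\Sigma^{-2}B^\top$ and $VV^\top=F(F^\top F)^{-1}F^\top$. Hence
$\|U\|_{2,\infty}=O(T^{-1/2})$ and $\|V_{t,\cdot}\|\le2\|f_t\|/\sqrt T$. It follows that
$\|V_{l,\cdot}\|=O_P(T^{-1/2})$ and $\|V\|_{2,\infty}=o_P(1)$. Since $\rho\le\omega=O(1/\sigma_r)$,
Theorem~\ref{thm:row} with $p$ a large constant gives
\[
\sqrt T\,\|(\Psi_U\Lambda)_{k,\cdot}\|+\sqrt T\,\|(\Psi_V\Lambda)_{l,\cdot}\|
=O_P(\sigma_r^{-1}+T^{-1/2})=o_P(1).
\]
Therefore
\begin{align*}
\sqrt T\,(\wh UR_U-U)_{k,\cdot}\Lambda&=\sum_{t\le T}E_{k,t}V_{t,\cdot}+o_P(1),\\
(\wh FR_V-\sqrt T\,V)_{l,\cdot}\Lambda&=\sum_{m\le N}Z_{m,l}(\Se^{1/2}U)_{m,\cdot}+o_P(1).
\end{align*}
Given $F$, each sum has independent centered terms. The covariance matrices are $(\Se)_{k,k}I_r$ and
$U^\top\Se U$, whose eigenvalues are bounded above and away from zero. The third absolute moments
add up to $O(\|V\|_{2,\infty})$ and $O(\|\Se^{1/2}\|_1\|U\|_{2,\infty})$, and both tend to zero in
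probability. By Lyapunov's theorem, each standardized sum converges to $\mathcal N(0,I_r)$. This
proves the claim for the factors.

For the loadings, write
\[
\wh BR_V-U\Lambda=(\wh UR_U-U)\Lambda+\wh UR_U\,(R_U^\top\wh\Sigma R_V-\Lambda).
\]
The first expansion above shows that $\|\wh U_{k,\cdot}\|=O_P(T^{-1/2})$. After undoing the
rescaling, \eqref{eq:small} and \eqref{eq:conc} give
$\|R_U^\top\wh\Sigma R_V-\Lambda\|=O_P(\sigma_r\rho^2+\sigma_r\rho\,T^{-1/2})=o_P(1)$. So the $k$-th
row of the last term is $o_P(T^{-1/2})$, and the claim follows. \qed

\end{document}
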